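# SHARP RATES FOR SEQUENTIAL ESTIMATION OF EXCURSION SETS AND THEIR VOLUMES FOR GAUSSIAN FIELDS OF MIXED SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

We determine the order of the minimal errors for estimating an excursion set of a Gaussian field on $[0,1]^d$, $d\ge2$, and its volume, from sequential designs of expected size $n$. The field is either a folded Wiener sheet, taken at a nonzero level, or has a tensor product of Sobolev spaces of integer orders as its reproducing kernel Hilbert space. If the smoothness is the same in all variables, the orders are those of $L_2$-approximation and integration in dimension $d-1$, and nonsequential designs lose a power of $n$ for the volume.

*Key words and phrases.* Gaussian random fields, Sacks–Ylvisaker conditions, excursion sets, probability of failure, sequential designs.

**1. Introduction.** Let $Y$ be a centered Gaussian field on $D=[0,1]^d$, $d\ge2$, with continuous paths and known covariance kernel $K$. For a level $u$, consider the excursion set and its volume,
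$$Z=\{t\in D:\ Y(t)>u\},\qquad V=|Z|.$$
Estimating $Z$ and $V$ from finitely many values of $Y$ amounts to approximating and integrating the indicator field $1\{Y>u\}$. We allow arbitrary measurable estimators and use the errors
$$E|Z\,\triangle\,\hat Z|\qquad\text{and}\qquad \big(E(V-\hat V)^2\big)^{1/2}.$$

A nonsequential design of size $n$ is a fixed set of at most $n$ points. In a sequential design of size $n$, each point and the decision to stop may depend on the earlier observations, and the expected number of observations is at most $n$. The minimal errors in these classes are denoted by $e_Z^{\rm non}(n)$, $e_V^{\rm non}(n)$ and $e_Z^{\rm seq}(n)$, $e_V^{\rm seq}(n)$.

The corresponding linear problems were solved by Ritter, Wasilkowski and Woźniakowski (1995), cited below as RWW. Their kernels are tensor products whose factors satisfy the Sacks–Ylvisaker conditions of orders $r_1,\dots,r_d\in\mathbb N_0$ and certain boundary conditions. With $\gamma=\min_i r_i$ and $\nu=\#\{i:r_i=\gamma\}$, the minimal errors have the orders
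$$n^{-\gamma-1}(\log n)^{(\nu-1)/2}\qquad\text{and}\qquad n^{-\gamma-1/2}(\log n)^{(\nu-1)(\gamma+1)} \tag{1.1}$$
for integration and for $L_2$-approximation, respectively. RWW also point out that, for Gaussian fields, sequential designs do not improve these orders.

For $Z$ and $V$, in contrast, sequential designs are widely used. In computer experiments $V$ is a probability of failure, and Gaussian fields with product kernels are the standard model; see Sacks, Welch, Mitchell and Wynn (1989) and Bect, Ginsbourger, Li, Picheny and Vazquez (2012). Consistency of sequential strategies was proved by Bect, Bachoc and Ginsbourger (2019) and Stange and Ginsbourger (2023).

Rates are known in neighboring settings. Equidistant observations of Brownian motion give the order $n^{-3/4}$ for $V$; see Ngo and Ogawa (2011) and Altmeyer (2021). Novak, Ritter and Woźniakowski (1995) treat sequential zero finding in one variable. Bernard, Cohen, Guyader and Malrieu (2022) study failure probabilities of Lipschitz functions, where the deterministic rate deteriorates with $d$. For smooth functions that are monotone in one variable, Griewank, Kuo, Leövey and Sloan (2018) reduce the volume to a smooth integral over $d-1$ variables. Without monotonicity this reduction creates singularities; see Gilbert, Kuo and Sloan (2022). We know of no earlier sharp bounds for tensor product fields with $d\ge2$.

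We obtain such bounds under condition (E) of Section 2. It covers the Ornstein–Uhlenbeck sheet, products of Matérn kernels of half-integer smoothness, and the folded Wiener sheets with $u\ne0$. It also covers every Gaussian field of RWW's Theorem 2 after restriction to a closed cube in the interior of $D$. Put $\nu_*=\min(\nu,d-1)$. We prove that
$$e_V^{\rm seq}(n)=\Theta\big(n^{-\gamma-1}(\log n)^{(\nu_*-1)/2}\big),\qquad e_Z^{\rm seq}(n)=\Theta\big(n^{-\gamma-1/2}(\log n)^{(\nu_*-1)(\gamma+1)}\big),$$
and that two stages of sampling suffice.

Suppose that all $r_i$ are equal. Then these are the orders (1.1) in dimension $d-1$, even for $\gamma=0$, where the paths are not differentiable. Thus the discontinuous field $1\{Y>u\}$ can be integrated at a better rate than $Y$ itself. Nonsequential designs are worse by a power of $n$:
$$e_V^{\rm non}(n)=\Theta\big(n^{-1+1/(4d)}\big)\ \text{ if }\gamma=0,\qquad e_V^{\rm non}(n)=\Theta\big(n^{-\gamma-1+1/(2d)}\big)\ \text{ if }\gamma\ge1.$$
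For the Wiener sheet on the square and $u\neq0$, the sequential and nonsequential orders are $n^{-1}$ and $n^{-7/8}$. The gain disappears if $V$ is wanted for a whole interval of levels. If the $r_i$ are not all equal, the gain is at most logarithmic.

The proofs use Gaussian variance inequalities, which turn the volume problem into integration against the occupation density of $Y$ at the level $u$. This weight is singular and unknown. The main step splits it into an observable step function, to which the cubature bound of RWW is applied locally, and a remainder that an adapted sparse grid integrates without logarithmic loss.

Section 2 contains the probabilistic tools and Section 3 the estimates for weighted integration. Sequential designs are treated in Section 4. Section 5 deals with nonsequential designs and with intervals of levels.

**2. Gaussian fields and their conditional distributions.** We number the coordinates so that $r_1\le\dots\le r_d$ and put
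$$\beta=\gamma+1,\qquad S=\{i:r_i>\gamma\},\qquad \theta=\begin{cases}1/2,& r_1=\dots=r_d=0,\\ 1,&\text{otherwise.}\end{cases}$$
Distances refer to the maximum norm. The positive constants $c,C$ and those implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $K$ and $u$.

Let $H(K)$ be the Hilbert space with reproducing kernel $K$, and let
$$W=\bigotimes_{i=1}^dW^{r_i+1}([0,1])$$
be the tensor product of the usual $L_2$-Sobolev spaces. Let $Q_r$ be the covariance kernel of $r$-fold integrated Brownian motion, so that $H(Q_r)$ consists of the $f\in W^{r+1}([0,1])$ with $f(0)=\dots=f^{(r)}(0)=0$. Our standing assumption is:

(E) Either (a) $H(K)=W$ as sets, or (b) $K=\bigotimes_iQ_{r_i}$ and $u\ne0$.

By Theorem 1 and Corollary 1 of RWW, the spaces in their Theorem 2 lie in $W$ and contain all functions from $W$ with support in the interior of $D$. Restriction to an interior cube therefore leads to case (a).

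Let $B=[1/4,3/4]^d$. Fix a smooth product function $\chi\ge0$ with support in the interior of $D$ and $\chi=1$ on $B$. Inclusions between reproducing kernel Hilbert spaces are continuous, so
$$\|f\|_W\lesssim\|f\|_K\quad(f\in H(K)),\qquad \|\chi f\|_K\lesssim\|f\|_W\quad(f\in W). \tag{2.1}$$
Functions in the unit ball of $W$ are uniformly bounded and Hölder continuous with exponent $1/2$. The same holds for their derivatives $\partial_if$ if $r_i\ge1$. In particular,
$$E(Y(s)-Y(t))^2\lesssim|s-t|,\qquad\text{and}\qquad E(Y(s)-Y(t))^2\lesssim|s-t|^{2\theta}\ \text{ if }\nu=d. \tag{2.2}$$
The theorems of Kolmogorov and Fernique give a random variable $\Gamma$ with $P(\Gamma>x)\lesssim e^{-cx^2}$ that bounds:

- the Hölder constants with exponent $1/3$ of $Y$ and of $\partial_iY$ for $r_i\ge1$;
- the supremum norms of these derivatives;
- if $\nu=d$, the Hölder constant of $Y$ with exponent $\alpha=3\theta/4$.

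Let $U$ be a compact interval with $u$ in its interior and, in case (b), with $0\notin U$. Put
$$\varrho(s,t)=\sum_{i:\,r_i=0}|s_i-t_i|^{1/2}+\sum_{i:\,r_i\ge1}|s_i-t_i|.$$

LEMMA 1. *Let $s,t\in\,]0,1]^d$ be distinct. The density of $Y(t)$ is $\lesssim1$ on $U$. If $r_i\ge1$, the density of $(Y(t),\partial_iY(t))$ is $\lesssim1$ on $U\times\mathbb R$. On $U^2$, the density of $(Y(s),Y(t))$ satisfies*
$$p_{s,t}(v,v')\lesssim\varrho(s,t)^{-1},\qquad|\partial_vp_{s,t}(v,v')|\lesssim\varrho(s,t)^{-2}.$$
*For $s,t\in B$ we have $\operatorname{Var}Y(t)\gtrsim1$ and $\operatorname{Var}(Y(s)\mid Y(t))\gtrsim\varrho(s,t)^2$.*

PROOF. Given $Y(t)$, a linear functional $\xi$ of $Y$ has conditional standard deviation at least $|\xi(f)|/\|f\|_K$ for every nonzero $f\in H(K)$ with $f(t)=0$.

In case (a), the constant function shows that $\operatorname{Var}Y(t)\gtrsim1$. The function $f(x)=x_i-t_i$ gives
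$$\operatorname{Var}(\partial_iY(t)\mid Y(t))\gtrsim1,\qquad \operatorname{Var}(Y(s)\mid Y(t))\gtrsim|s_i-t_i|^2$$
for $r_i\ge1$. If $r_i=0$, truncate $f$ at $\pm|s_i-t_i|$. Its norm is then $\lesssim|s_i-t_i|^{1/2}$, so the last variance is $\gtrsim|s_i-t_i|$. The claims follow on writing each joint density as the density of $Y(t)$ times a conditional normal density.

In case (b), let $\tau$ be the smallest coordinate of the point or points involved. Multiply the test functions by a smooth cutoff that equals one on $[\tau/2,1]^d$ and vanishes near the coordinate hyperplanes. This gives the same variance bounds with an extra factor $\tau^C$. One of the values of $Y$ involved has variance at most $\tau$, and $0\notin U$. So the quadratic form in the exponent of each density is at least $c/\tau$, and the exponential absorbs all powers of $1/\tau$. □

Consequently,
$$P(|Y(t)-u|\le\varepsilon)\lesssim\varepsilon\qquad(t\in D,\ \varepsilon>0). \tag{2.3}$$
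If $\nu=d$, $a\ge0$ and $A\subset D$ has diameter $\lesssim2^{-a}$, then
$$P\Big(\inf_A|Y-u|\le\varepsilon\Big)\lesssim\varepsilon+(1+a)2^{-\alpha a}. \tag{2.4}$$
To see this, discard the event $\Gamma>1+a$ and apply (2.3) at one point of $A$.

Consider a sequential design. Let $X$ be its set of points and $\mathcal F$ the $\sigma$-field generated by the observations. Given $\mathcal F$, the field is Gaussian with Cameron–Martin space $H_X=\{f\in H(K):f|_X=0\}$; see Traub, Wasilkowski and Woźniakowski (1988). Denote its conditional mean by $\hat Y(t)$ and its conditional standard deviation by $\sigma(t)$. Thus $\sigma(t)$ is the supremum of $f(t)$ over the unit ball of $H_X$. For a bounded function $\mu$, put
$$e(\mu,X)=\sup\Big\{\int_Df\mu\,dt:\ f\in H_X,\ \|f\|_K\le1\Big\}.$$
This quantity is subadditive in $\mu$ and does not increase when points are added to $X$.

The best estimators are $E(V\mid\mathcal F)$ and $\{\hat Y>u\}$. Their errors are
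$$e_V=\big(E\operatorname{Var}(V\mid\mathcal F)\big)^{1/2},\qquad e_Z=\int_DE\lambda(t)\,dt,$$
where $\lambda(t)$ is the smaller of $P(Y(t)>u\mid\mathcal F)$ and $P(Y(t)\le u\mid\mathcal F)$.

Fix a smooth probability density $\varphi$ supported in $[-1,1]$. For small $\delta>0$, let
$$\varphi_\delta(x)=\varphi(x/\delta)/\delta,\qquad L_\delta(t)=\varphi_\delta(Y(t)-u).$$
The next lemma is a conditional form of the classical upper and lower Gaussian variance bounds; see Cacoullos (1982) and Bogachev (1998).

LEMMA 2. *We have $e_V\lesssim(E\,e(L_\delta,X)^2)^{1/2}+\delta^{1/2}$. Every $\mathcal F$-measurable random function $f\in H_X$ satisfies*
$$E\int_DfL_\delta\,dt\lesssim\big(E\|f\|_K^2\big)^{1/2}\,(e_V+\delta^{1/2}).$$

PROOF. Let $F_\delta$ be the distribution function of $\varphi_\delta$ and let $V_\delta=\int_DF_\delta(Y-u)\,dt$. By (2.3),
$$E(V-V_\delta)^2\le E|V-V_\delta|\lesssim\delta.$$
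The functional $V_\delta$ is smooth, and its derivative in the direction $f$ is $\int fL_\delta$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}(V_\delta\mid\mathcal F)\le E\big(e(L_\delta,X)^2\mid\mathcal F\big).$$
Gaussian integration by parts gives
$$E\Big(\int fL_\delta\,\Big|\,\mathcal F\Big)\le\|f\|_K\operatorname{Var}(V_\delta\mid\mathcal F)^{1/2}.$$
Now take expectations. □

LEMMA 3. *For $t\in D$ and $s>0$ we have $E(\lambda(t);\,\sigma(t)\le s)\lesssim s$. For $t\in B$ and $\delta\le w$,*
$$E\lambda(t)\ge w\big(E(L_\delta(t);\,\sigma(t)\ge s)-Cw/s\big).$$

PROOF. If $\sigma(t)>0$ and $z=|\hat Y(t)-v|/\sigma(t)$, then
$$e^{-z}\lesssim E\big(e^{-|Y(t)-v|/\sigma(t)}\mid\mathcal F\big). \tag{2.5}$$
For $v=u$ we have $\lambda(t)\le e^{-z}$. Since $Ee^{-|Y(t)-u|/s}\lesssim s$ by (2.3), the first claim follows.

Let $\pi$ be the conditional density of $Y(t)$ and let $I=[u-w,u+w]$. Then
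$$\lambda(t)\ge w\min_I\pi\ge w\Big(E(L_\delta(t)\mid\mathcal F)-\int_I|\pi'(v)|\,dv\Big).$$
Here $|\pi'(v)|\lesssim\sigma(t)^{-2}e^{-z}$. For $t\in B$ the density of $Y(t)$ is bounded on $\mathbb R$, so (2.5) yields
$$E\big(|\pi'(v)|;\ 2^ls\le\sigma(t)<2^{l+1}s\big)\lesssim(2^ls)^{-1}.$$
Summation over $l\ge0$ proves the second claim. □

**3. Weighted integration on dyadic cells.** In this section we bound $e(\mu,X)$ by local averages of $\mu$, using the hierarchical decomposition behind sparse grids; see Bungartz and Griebel (2004). We then estimate these averages for $\mu=L_\delta$.

For $j\in\mathbb N_0^d$, write $|j|=\sum_ij_i$ and $|j|_S=\sum_{i\in S}j_i$. Let $\mathcal C_j$ be the partition of $D$ into dyadic cells with side lengths $2^{-j_i}$. For $R\in\mathcal C_j$, let $\hat R$ be obtained by replacing each side by its dyadic parent, where the parent of $[0,1]$ is $[-1,1]$. For fixed $j$ the sets $\hat R$ have bounded overlap.

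Every $f\in W$ can be written on $D$ as
$$f(t)=\int_{[-1,1]^d}\prod_i\frac{(t_i-s_i)_+^{r_i}}{r_i!}\;g(s)\,ds,\qquad\|g\|_2\lesssim\|f\|_W.$$
In one variable, extend $f$ to $[-1,0]$ by a Hermite polynomial with zero data at $-1$. The general case follows by taking tensor products.

In the $i$th variable, let $U_l$ denote piecewise polynomial interpolation of degree $r_i$, at $r_i+1$ equally spaced interior points of each dyadic interval of length $2^{-l}$. Put $\Delta_0=U_0$, $\Delta_l=U_l-U_{l-1}$ and $\Delta_j=\bigotimes_i\Delta_{j_i}$.

On $R\in\mathcal C_j$, the function $\Delta_jf$ belongs to the space $\mathcal P$ of polynomials of degree at most $r_i$ in $t_i$. It is determined by the values of $f$ at a bounded number of points. We call $R$ *sampled* if $X$ contains these points. In that case $\Delta_jf=0$ on $R$ for all $f\in H_X$.

By Taylor's formula, the univariate functional $\Delta_lf(t)$ is the integral of $g$ against a kernel of size $\lesssim2^{-r_il}$ supported in the parent interval. Hence
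$$\sup_R|\Delta_jf|\lesssim2^{-\gamma|j|-|j|_S}\int_{\hat R}|g|. \tag{3.1}$$
In particular, $f=\sum_j\Delta_jf$ with absolute and uniform convergence. For $R\in\mathcal C_j$, define
$$\|\mu\|_R=\frac{2^{-|j|_S}}{|R|}\sup\Big\{\int_Rp\mu\,dt:\ p\in\mathcal P,\ \sup_R|p|\le1\Big\}.$$
If $\mu\ge0$, this is $2^{-|j|_S}$ times the average of $\mu$ over $R$.

LEMMA 4. *We have*
$$e(\mu,X)\lesssim\sum_j\Big(\sum_{R\in\mathcal C_j\text{ not sampled}}|R|^{2\beta+1}\|\mu\|_R^2\Big)^{1/2}. \tag{3.2}$$
*If, for every $j\in J$, the cell of $\mathcal C_j$ containing $t$ is sampled, then*
$$\sigma(t)^2\lesssim\sum_{j\notin J}2^{-(2\gamma+1)|j|}. \tag{3.3}$$

PROOF. By (3.1),
$$\Big|\int_R\mu\,\Delta_jf\Big|\lesssim|R|^{\beta+1/2}\|\mu\|_R\|g\|_{L_2(\hat R)}.$$
The Cauchy–Schwarz inequality at each level gives (3.2).

For (3.3), let $R_j\in\mathcal C_j$ contain $t$. For $f\in H_X$,
$$|f(t)|\lesssim\int|g|\sum_{j\notin J}2^{-\gamma|j|}1_{\hat R_j}.$$
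Moreover, $|\hat R_j\cap\hat R_{j'}|\lesssim2^{-(|j|+|j'|)/2}\prod_i2^{-|j_i-j_i'|/2}$. So the squared $L_2$-norm of the sum is bounded by a multiple of the right side of (3.3). □

Sparse grids alone do not give the correct logarithmic factor. We therefore use Theorem 3 and identity (1.1) of RWW in the following form, which goes back to Frolov (1976). Let $I$ be a nonempty set of coordinates, $k$ of which lie outside $S$. For each $N\ge1$ there is a cubature formula with at most $N$ nodes whose error on the unit ball of $\bigotimes_{i\in I}W^{r_i+1}([0,1])$ is
$$\lesssim N^{-\beta}(\log2N)^{(k-1)_+/2}. \tag{3.4}$$

For $b\in\mathbb N$, let $\mathcal J$ be the set of $j\in\{0,\dots,b,\infty\}^d$ with at least one infinite entry. Let $\bar j$ arise from $j$ by replacing $\infty$ with $b$, and let $k(j)=\#\{i\notin S:j_i=\infty\}$.

LEMMA 5. *Let integers $1\le N_{j,R}\le N$ be given for $j\in\mathcal J$ and $R\in\mathcal C_{\bar j}$. There is a set $X$ of $\lesssim2^{bd}+\sum N_{j,R}$ points such that*
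$$e(\rho,X)\lesssim\sum_{j\in\mathcal J}(\log2N)^{(k(j)-1)_+/2}\Big(\sum_{R\in\mathcal C_{\bar j}}|R|^{2\beta+1}\|\rho\|_R^2N_{j,R}^{-2\beta}\Big)^{1/2}$$
*for every $\rho\ge0$ that is constant on the dyadic cubes of side $2^{-b}$.*

PROOF. Put $\Delta_\infty=\mathrm{Id}-U_b$. Then $f$ is the sum of the $\Delta_jf$ over $j\in\{0,\dots,b,\infty\}^d$. We sample all cells whose levels are at most $b$ in every coordinate. This removes the terms with $j\notin\mathcal J$.

Fix $j\in\mathcal J$ and $R=R'\times R''\in\mathcal C_{\bar j}$, where the cube $R''$ corresponds to the infinite entries of $j$. Place the formula (3.4) with $N_{j,R}$ nodes in $R''$. For each node $t''$, the polynomial $\Delta_jf(\cdot,t'')$ on $R'$ is determined by a bounded number of values of $f$. We include the corresponding points in $X$.

On the unit interval, the interpolation error has $W^{r_i+1}$-norm bounded by a multiple of $\|f^{(r_i+1)}\|_2$. Take the tensor product of this estimate in the variables of $R''$, and use the kernel bound behind (3.1) in the others. For each $t'\in R'$, the function $\Delta_jf(t',\cdot)$, rescaled to the unit cube, then has norm
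$$\lesssim|R|^{\beta-1/2}2^{-|\bar j|_S}\|g\|_{L_2(\hat R)}.$$
If $f\in H_X$, this function vanishes at all nodes, so its integral is bounded by (3.4). On $R$, the weight $\rho$ depends only on $t'$. Therefore
$$\Big|\int_R\rho\,\Delta_jf\Big|\lesssim N_{j,R}^{-\beta}(\log2N)^{(k(j)-1)_+/2}\,|R|^{\beta+1/2}\|\rho\|_R\|g\|_{L_2(\hat R)}.$$
Sum over $R$ and $j$ as in Lemma 4. □

LEMMA 6. *Let $R\in\mathcal C_j$, let $i\ne l$, and let $0<\delta\le\kappa$ be small. Then*
$$E\|L_\delta\|_R^2\lesssim2^{\theta j_i-2|j|_S}(1+|j_i-j_l|), \tag{3.5}$$
$$E\|L_\delta-L_\kappa\|_R^2\lesssim\kappa^{1/2}2^{j_i+j_l}. \tag{3.6}$$
*If $r_i=0$, then $j_l$ may be omitted from (3.6).*

PROOF. Since $\mathcal P$ has finite dimension, $E\|\mu\|_R^2$ is at most a multiple of $2^{-2|j|_S}$ times the average of $|E\mu(s)\mu(t)|$ over $R\times R$.

By Lemma 1, $EL_\delta(s)L_\delta(t)\lesssim\varrho(s,t)^{-1}$. If $\theta=1/2$, bound this by $|s_i-t_i|^{-1/2}$. Otherwise bound it by $(|s_i-t_i|+|s_l-t_l|)^{-1}$. Averaging gives (3.5).

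The function $\varphi_\delta-\varphi_\kappa$ has integral zero, $L_1$-norm at most 2 and support in $[-\kappa,\kappa]$. For $\mu=L_\delta-L_\kappa$, Lemma 1 thus gives
$$|E\mu(s)\mu(t)|\lesssim\min(\varrho^{-1},\kappa\varrho^{-2})\le\kappa^{1/2}\varrho^{-3/2}.$$
Finally, $\varrho^{-3/2}\le|s_i-t_i|^{-3/4}|s_l-t_l|^{-3/4}$, and the second factor is not needed if $r_i=0$. □

**4. Sequential designs.** We now come to the main result. Recall that $\nu_*=\min(\nu,d-1)$ and that the size of a sequential design is its expected number of points.

THEOREM 1. *Let $d\ge2$ and assume* (E). *Then*
$$e_V^{\rm seq}(n)=\Theta\big(n^{-\gamma-1}(\log n)^{(\nu_*-1)/2}\big),$$
$$e_Z^{\rm seq}(n)=\Theta\big(n^{-\gamma-1/2}(\log n)^{(\nu_*-1)(\gamma+1)}\big).$$
*Both orders are attained by designs with at most two stages.*

The lower bounds rest on the fact that $L_\delta$ cannot be concentrated on a small family of parallel lines, however this family depends on $Y$.

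LEMMA 7. *There is $c_1>0$ with the following property. Let $G\subset D$ be either a jointly measurable random set of the form $G'\times[0,1]$, or any nonrandom measurable set. If $E|G|\le c_1$ and $\delta$ is small, then*
$$E\int_{B\setminus G}L_\delta\,dt\ge c_1.$$

PROOF. On $B$ we have $EL_\delta(t)\gtrsim1$, which settles the nonrandom case. For $x\in[1/4,3/4]^{d-1}$, let
$$\ell(x)=\int_{1/4}^{3/4}L_\delta(x,y)\,dy.$$
We claim that $P(\ell(x)\ge c_0)\ge c_0$ for some $c_0>0$ independent of $x$ and $\delta$.

If $r_d=0$, then $E\ell(x)\gtrsim1$, and $E\ell(x)^2\lesssim1$ by Lemma 1. The Paley–Zygmund inequality gives the claim.

If $r_d\ge1$, consider the event
$$Y(x,1/4)<u-1,\qquad Y(x,3/4)>u+1,\qquad\Gamma\le C.$$
By Lemma 1 its probability is bounded below for large $C$. On this event, $F_\delta(Y-u)$ passes from 0 to 1 along the segment, and hence $1\le C\ell(x)$.

The claim gives $E\int_{B\setminus G}L_\delta\ge c_0(c_02^{1-d}-E|G|)$, which proves the lemma. □

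PROOF OF THE LOWER BOUNDS IN THEOREM 1. Fix a sequential design of size $n$. Put $k=\nu_*$, and let $X'$ be the projection of $X$ onto the first $k$ coordinates. These coordinates have order $\gamma$, and $k<d$.

*The volume.* We use sums of bumps on empty cells, a variant of the method of Roth (1954); compare Dũng and Ullrich (2015). Take a smooth $0\le\psi\le1$ with compact support in $]0,1[$ that equals one on $[0,1]$ outside a set of length $c_1/(2d)$. Let $\psi_R$ be its tensor power, transplanted to a cell $R$.

Choose the least $m$ with $2^m\ge2n/c_1$. For $j\in\mathbb N_0^k$ with $|j|=m$, let $g_j$ be the sum of the $\psi_R$ over those cells of level $j$ in $[0,1]^k$ that miss $X'$. Then
$$f(t)=\chi(t)\sum_{|j|=m}g_j(t_1,\dots,t_k)$$
is nonnegative and belongs to $H_X$. Each set $\{g_j\ne1\}$ has expected volume at most $c_1$. By Lemma 7,
$$E\int_D fL_\delta\,dt\gtrsim m^{k-1}.$$

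The function $\psi^{(\beta)}$ is Lipschitz and has integral zero. Its copies on dyadic intervals $I'\subset I$ therefore have an inner product of modulus $\lesssim|I'|^2/|I|$. With $\partial=\partial_1^\beta\cdots\partial_k^\beta$, it follows that
$$|\langle\partial g_j,\partial g_{j'}\rangle_2|\lesssim2^{2\beta m}\prod_i2^{-|j_i-j_i'|}.$$
The $g_j$ have compact support in $]0,1[^k$, so this derivative controls the norm. By (2.1), $\|f\|_K^2\lesssim2^{2\beta m}m^{k-1}$. Lemma 2 with $\delta\to0$ now yields $e_V\gtrsim2^{-\beta m}m^{(k-1)/2}$.

*The set.* We use a pointwise version of the dimension count of Micchelli and Wahba (1981). Let $\mathcal T$ be the space of real trigonometric polynomials on $[0,1]^k$ with frequencies $h$ satisfying $\prod_i\max(1,|h_i|)\le2^m$. Its dimension is $M\asymp2^mm^{k-1}$, and $\|f\|_W\lesssim2^{\beta m}\|f\|_2$ on $\mathcal T$. Choose the least $m$ with $M\ge2n/c_1$.

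The squares of an $L_2$-orthonormal basis of $\mathcal T$ sum to $M$. Let $M'(x)$ be the corresponding sum for the subspace that vanishes on $X'$. Then $M'\le M$ and $\int M'\ge M-\#X$. Hence
$$G=\{t\in D:M'(t_1,\dots,t_k)<M/2\}$$
satisfies $E|G|\le2n/M\le c_1$.

For $t\in B\setminus G$ there is an $f\in\mathcal T$ that vanishes on $X'$, has $\|f\|_2=1$ and satisfies $f(t_1,\dots,t_k)\ge(M/2)^{1/2}$. Testing with $\chi f$ gives
$$\sigma(t)\ge s:=cM^{1/2}2^{-\beta m}\asymp n^{-\gamma-1/2}(\log n)^{(k-1)\beta}.$$
Lemmas 3 and 7 yield $e_Z\ge w(c_1-Cw/s)$. A small multiple $w$ of $s$ gives $e_Z\gtrsim s$. □

For the upper bounds, let $m$ be large and put $k=\lfloor m/d\rfloor$. In the first stage we observe $Y$ on the grid of mesh $2^{-k}$, which has $\lesssim2^m$ points. Let $\mathcal F_1$ be the resulting $\sigma$-field. Define
$$a(j)=\min_ij_i\quad\text{if }\nu=d,\qquad a(j)=|j|_S\quad\text{if }\nu<d.$$
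If $\nu=d$ and $R\in\mathcal C_j$, let $A_R\in\mathcal F_1$ be the event that $|Y(z)-u|\le2m2^{-\alpha k}$ at some grid point $z$ within distance $2^{-k}$ of $R$. By (2.4), with $a'=\min(a(j),k)$,
$$P(A_R)\lesssim m2^{-\alpha k}+(1+a')2^{-\alpha a'}. \tag{4.1}$$

PROOF OF THE UPPER BOUND FOR THE SET. For a nonsequential design, Lemma 3 gives $e_Z\lesssim\int\sigma\le(\int\sigma^2)^{1/2}$. The right side is the error of $L_2$-approximation. By (2.1) and Theorem 3 of RWW,
$$e_Z^{\rm non}(n)\lesssim n^{-\gamma-1/2}(\log n)^{(\nu-1)(\gamma+1)}. \tag{4.2}$$
This settles the case $\nu<d$.

Let $\nu=d$ and
$$J=\{j:\ |j|\le m+\tfrac\alpha2\min(a(j),k)\}.$$
In the second stage, sample all $R\in\mathcal C_j$ with $j\in J$ for which $A_R$ occurs. There are $\lesssim(1+l)^{d-2}$ levels $j$ with $|j|=l$ and a prescribed value of $a(j)$. Treating $a(j)<k$ and $a(j)\ge k$ separately, (4.1) bounds the expected number of points by a multiple of
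$$2^mm^{d-2}\sum_{a<k}(1+a)2^{-\alpha a/2}+2^mm^d2^{-\alpha k/2}\lesssim2^mm^{d-2}.$$
The same count gives
$$\sum_{j\notin J}2^{-(2\gamma+1)|j|}\lesssim s^2:=2^{-(2\gamma+1)m}m^{d-2}.$$

Fix $t$ and a nearest grid point $z$. If $|Y(z)-u|\le2m2^{-\alpha k}$, then $A_R$ occurs for every cell containing $t$, and $\sigma(t)\lesssim s$ by (3.3). Otherwise $Y(t)-u$ and $Y(z)-u$ have the same sign unless $\Gamma>m$. Lemma 3 therefore gives $E\lambda(t)\lesssim s+e^{-cm^2}\lesssim s$. With $n\asymp2^mm^{d-2}$, this is the asserted order. □

We turn to the volume. Put $\delta=2^{-2\beta m}$ and $q=1/(2\beta+1)$. For a random variable $\xi$, define
$$[\xi]=E\big(E(\xi^2\mid\mathcal F_1)^q\big).$$
Since $2q\le1$ and $1-q\ge2q$, the inequalities of Minkowski and Hölder give
$$[\xi+\eta]\le[\xi]+[\eta],\qquad[\xi1_A]\le\big(P(A)^2E\xi^2\big)^q\quad(A\in\mathcal F_1). \tag{4.3}$$
For $\kappa>0$ and $b\le k$, let $\rho$ be the step function whose value on each dyadic cube of side $2^{-b}$ is the value of $L_\kappa$ at the lower corner. It is known after the first stage.

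LEMMA 8. *One can choose $\kappa$ and $b$, with $1/\kappa$ and $2^b$ bounded by powers of $m$, such that for a constant $c_2>0$, all large $m$ and all $R\in\mathcal C_j$,*
$$[\|\rho\|_R]\lesssim2^{-c_2a(j)}+m^{-4d},\qquad 2^{-c_2b}\le m^{-4d}, \tag{4.4}$$
$$[\|L_\delta-\rho\|_R]\lesssim m^{-4d}\qquad\text{if }|j|\le5m/4. \tag{4.5}$$

PROOF. We choose the five quantities
$$2^{a_0},\qquad1/\varepsilon,\qquad2^{a_1},\qquad1/\kappa,\qquad2^b$$
in this order. Up to rounding, each is a fixed power of $m$ whose exponent is sufficiently large in terms of $d$, $\gamma$ and the preceding exponents. For large $m$ we then have $b\le k$ and $\delta\le\kappa$.

Call a term *small* if it is $\lesssim m^{-4d}$. All seminorms below are $\lesssim1/\delta$, so their restrictions to $\{\Gamma>m\}$ give small contributions. Write $a=a(j)$.

*Step 1: the step function.* By (2.3), $E\rho(t)\lesssim1$. As $\rho$ is $\mathcal F_1$-measurable, Hölder's inequality gives
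$$[\|\rho\|_R]=E\|\rho\|_R^{2q}\lesssim2^{-2q|j|_S}\,P(\rho\not\equiv0\text{ on }R)^{1/3}.$$
For $\nu<d$ this is at most a multiple of $2^{-2qa}$. For $\nu=d$, (2.4) bounds it by a multiple of $\kappa^{1/3}+2^{-\alpha\min(a,b)/4}$. This proves (4.4). Moreover, by (2.2),
$$E\|L_\kappa-\rho\|_R^2\lesssim\kappa^{-4}2^{-b}, \tag{4.6}$$
so $[\|L_\kappa-\rho\|_R]$ is small. From now on, let $|j|\le5m/4$.

*Step 2: cells with $a>a_0$.* Here $[\|\rho\|_R]$ is small by (4.4), and it remains to consider $L_\delta$. If $\nu<d$, then (3.5) with $i\in S$ gives $E\|L_\delta\|_R^2\lesssim m2^{-a}$, which suffices.

If $\nu=d$, then $L_\delta$ vanishes on $R$ unless $A_R$ occurs or $\Gamma>m$. Since $a\le5m/(4d)$, we have $\min(a,k)\ge4a/5-1$. By (3.5) and (4.1),
$$P(A_R)^2E\|L_\delta\|_R^2\lesssim m^3\,2^{-8\alpha a/5+\theta a}=m^3\,2^{-\theta a/5}.$$
So $[\|L_\delta\|_R]$ is small by (4.3).

*Step 3: cells with $a\le a_0$.* By (4.6), it is enough to treat $\mu=L_\delta-L_\kappa$. Choose $i$ with $j_i=a$ if $\nu=d$, and choose $i\in S$ otherwise. Then $j_i\le a_0$. If $r_i=0$, or if $j_l\le a_1$ for some $l\ne i$, then (3.6) gives
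$$E\|\mu\|_R^2\lesssim\kappa^{1/2}2^{a_0+a_1},$$
which suffices.

*Step 4: thin cells.* It remains to treat the case $r_i\ge1$, $j_i\le a_0$ and $j_l>a_1$ for all $l\ne i$. The difficulty is that the level set may be tangent to the long side of $R$. We show that this is rare and is detected in the first stage.

Put $w=(\varepsilon/m)^3$ and $\zeta=\varepsilon w$. Our choices ensure that $m2^{-a_1/3}$, $m2^{-k/3}$ and $\kappa$ are at most $\zeta$. Let $T_R\in\mathcal F_1$ be the event that there are grid points $z$ and $z+2^{-k}e_i$, with $z$ within distance $2^{-k}$ of $R$, such that
$$|Y(z)-u|\le2\zeta,\qquad2^k|Y(z+2^{-k}e_i)-Y(z)|\le2\varepsilon.$$

Fix a segment that crosses $D$ in direction $e_i$ and meets the interior of $R$. On $T_R\cap\{\Gamma\le m\}$, the mean value theorem and Hölder continuity give a point of this segment where $|Y-u|\le4\zeta$ and $|\partial_iY|\le4\varepsilon$. On a subsegment of length $w$ we then have
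$$|\partial_iY|\le5\varepsilon,\qquad|Y-u|\le9\zeta.$$
By Lemma 1, the part of the segment with these two properties has expected length $\lesssim\varepsilon\zeta$. Markov's inequality gives
$$P(T_R)\lesssim\varepsilon\zeta/w+e^{-cm^2}\lesssim\varepsilon^2.$$
By (3.5) and (4.3), $[\|\mu\|_R1_{T_R}]\lesssim(m2^{a_0}\varepsilon^4)^q$, which is small.

Now suppose that $\Gamma\le m$ and that $T_R$ does not occur. Comparison with the lower corner of a grid cube shows that $|\partial_iY|>\varepsilon$ at every point of $\overline R$ where $|Y-u|\le\kappa$.

Consider a segment that crosses $\overline R$ in direction $e_i$. On it, $\{|Y-u|<\kappa\}$ consists of finitely many intervals. Each has length at most $2\kappa/\varepsilon$, and $Y$ is strictly monotone on each. The sign of $\partial_iY$ alternates from one interval to the next. So the intervals are at least $w$ apart, and there are at most $1+1/w$ of them.

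Let $p\in\mathcal P$ with $\sup_R|p|\le1$, so that $|\partial_ip|\lesssim2^{a_0}$ on $R$. On an interval that contains no endpoint of the segment, $v=Y-u$ runs through all of $]-\kappa,\kappa[$. Thus
$$\int p\mu\,dt_i=\int_{-\kappa}^{\kappa}(\varphi_\delta-\varphi_\kappa)(v)\,\frac{p}{|\partial_iY|}\,dv.$$
As $\varphi_\delta-\varphi_\kappa$ has integral zero, the modulus is at most twice the oscillation of $p/|\partial_iY|$ on the interval. This is $\lesssim m2^{a_0}\kappa^{1/3}\varepsilon^{-3}$.

An interval that contains an endpoint contributes at most $2/\varepsilon$. It exists only if $|Y-u|\le\kappa$ at that endpoint, which has probability $\lesssim\kappa$. These bounds are uniform in $p$. Averaging over the segments, we get
$$E\big(\|\mu\|_R^2;\ \Gamma\le m,\ T_R^c\big)\lesssim4^{a_0}\Big(\frac{m^24^{a_0}\kappa^{2/3}}{w^2\varepsilon^6}+\frac{\kappa}{\varepsilon^2}\Big).$$
Since $\kappa$ is chosen after $a_0$ and $\varepsilon$, the $q$th power of the right side is small. This proves (4.5). □

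PROOF OF THE UPPER BOUND FOR THE VOLUME. Put $n=2^m$. The second stage consists of two $\mathcal F_1$-measurable sets $X_1$ and $X_2$, each of expected size $\lesssim n$. By Lemma 2,
$$e_V\lesssim\big(E\,e(L_\delta-\rho,X_1)^2\big)^{1/2}+\big(E\,e(\rho,X_2)^2\big)^{1/2}+n^{-\beta}. \tag{4.7}$$

*The remainder.* Let $w_R=E(\|L_\delta-\rho\|_R^2\mid\mathcal F_1)$. The set $X_1$ samples those $R\in\mathcal C_j$ with $|j|\le5m/4$ for which $|R|w_R^q>1/n$. By Markov's inequality and (4.5), the expected number of such cells at one level is $\lesssim nm^{-4d}$.

The other cells of these levels satisfy
$$|R|^{2\beta+1}w_R\le n^{-2\beta}|R|w_R^q.$$
Conditioning on $\mathcal F_1$, we see that each of these levels contributes $\lesssim n^{-\beta}m^{-2d}$ to the root mean square of (3.2). There are $\lesssim m^d$ such levels.

For the remaining levels, (3.5) gives
$$E\|L_\delta-\rho\|_R^2\lesssim\kappa^{-2}+(1+|j|)2^{\beta|j|/4}.$$
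Here we use $i\in S$ if $\nu<d$, and $\theta\le\beta/2$ and $a(j)\le|j|/2$ if $\nu=d$. These levels contribute at most a multiple of
$$\kappa^{-1}\sum_{|j|>5m/4}(1+|j|)^{1/2}2^{-7\beta|j|/8}\lesssim n^{-\beta}.$$
So the first term of (4.7) is $\lesssim n^{-\beta}$.

*The step function.* Let $v_R=E(\|\rho\|_R^2\mid\mathcal F_1)$. Take $X_2$ from Lemma 5 with
$$N_{j,R}=1+\lfloor n\,\omega_j|R|\,v_R^q\rfloor,$$
where $0<\omega_j\le1$ will be specified. The density of points is thus proportional to the power $2/(2\gamma+3)$ of the local weight, as in the univariate designs of Sacks and Ylvisaker (1970). Note that $\log2N_{j,R}\lesssim m$.

Put $s_j=2^{-c_2a(\bar j)}+m^{-4d}$. By (4.4), the expected size of $X_2$ is $\lesssim n+n\sum_j\omega_js_j$, and
$$\big(E\,e(\rho,X_2)^2\big)^{1/2}\lesssim n^{-\beta}\sum_{j\in\mathcal J}m^{(k(j)-1)_+/2}\,\omega_j^{-\beta}s_j^{1/2}. \tag{4.8}$$
There are at most $(b+2)^d$ indices, and $b\lesssim\log m$. If $a(\bar j)<b$, then $1\le k(j)\le\nu_*$. We distinguish three groups.

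(i) If $a(\bar j)\ge b$, take $\omega_j=1$. Since $s_j\lesssim m^{-4d}$, these indices contribute $O(1)$ to the sum in (4.8).

(ii) If $a(\bar j)<b$ and $k(j)=\nu_*$, take $\omega_j=1$. At most $C(1+a)^d$ of these indices have $a(\bar j)=a$. Hence $\sum s_j^{1/2}\lesssim1$ over this group, which contributes $O(m^{(\nu_*-1)/2})$.

(iii) If $a(\bar j)<b$ and $k(j)<\nu_*$, take $\omega_j=(b+2)^{-d}$. This group contributes at most a multiple of $(b+2)^{d(\beta+1)}m^{(\nu_*-2)/2}\lesssim m^{(\nu_*-1)/2}$.

In each group, $\sum\omega_js_j\lesssim1$. We have therefore constructed a two-stage design of size $\lesssim2^m$ with $e_V\lesssim2^{-\beta m}m^{(\nu_*-1)/2}$. This completes the proof of Theorem 1. □

REMARK 1. The size of the second stage is random, and only its expectation is bounded. This is the cost measure of Section 5 of RWW. We make no claim about the arithmetic cost of computing the design.

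**5. Nonsequential designs and intervals of levels.** The next theorem shows when sequential sampling is needed.

THEOREM 2. *Let $d\ge2$ and assume* (E). *Then*
$$e_Z^{\rm non}(n)=\Theta\big(n^{-\gamma-1/2}(\log n)^{(\nu-1)(\gamma+1)}\big).$$
*For the volume, the following hold.*

(i) *If $\nu=d$, then $e_V^{\rm non}(n)=\Theta(n^{-\gamma-1+\theta/(2d)})$, where $\theta=1/2$ for $\gamma=0$ and $\theta=1$ for $\gamma\ge1$.*

(ii) *If $\nu=d-1$, then $e_V^{\rm non}(n)=O(n^{-\gamma-1}(\log n)^C)$ for some $C$.*

(iii) *If $\nu\le d-2$, then $e_V^{\rm non}(n)=\Theta(e_V^{\rm seq}(n))$.*

PROOF. The upper bound for the set is (4.2). For the lower bound, repeat the argument of Section 4 with $k=\nu$. The set $G$ is now nonrandom, so Lemma 7 applies even if $k=d$.

*Upper bound in* (i). Write $j=j'+(a,\dots,a)$ with $a=\min_ij_i$. Put $\eta=\theta/(4d\beta)$, and sample all cells with $|j|+\eta|j'|\le m$. Summing first over $a$, we find that their number is
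$$\lesssim\sum_{j'}2^{m-\eta|j'|}\lesssim2^m.$$
By (3.5), $E\|L_\delta\|_R^2\lesssim2^{\theta(|j|-|j'|)/d}(1+|j'|)$. With $\beta'=\beta-\theta/(2d)$, the estimate (3.2) and Lemma 2 with $\delta\to0$ give
$$e_V\lesssim\sum_{j'}2^{-\beta'(m-\eta|j'|)}\,2^{-\theta|j'|/(2d)}(1+|j'|)^{1/2}\lesssim2^{-\beta'm}.$$

*Lower bound in* (i). Divide $B$ into dyadic cubes $R$ of side $h$, with lower corners $t_R$. Call a cube empty if its interior contains no design point. Add all $t_R$ to the design, which does not increase the error. With $\psi_R$ as in Section 4, let
$$f_u=\sum_{R\text{ empty}}1\{|Y(t_R)-u|\le Ah^\theta\}\,\psi_R,$$
where $A$ is a constant. Then $f_u\in H_X$, and by (2.1) and (2.3),
$$E\|f_u\|_K^2\lesssim h^{\theta-2\beta d}. \tag{5.1}$$

Let $t\in R$ and $|v-u|\le\delta\le h$. Given $Y(t)=v$, the increment $Y(t_R)-Y(t)$ is normal, with mean and standard deviation of modulus $\lesssim h^\theta$. This follows from (2.2) and Lemma 1. For large $A$, the indicator in $f_u$ therefore equals one with conditional probability at least $1/2$. Hence
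$$E\int_Df_uL_\delta\,dt\ge c-E\int_GL_\delta\,dt, \tag{5.2}$$
where $G$ is the union of the nonempty cubes.

For a nonsequential design the last term is $\lesssim nh^d$. Choose $h^{-d}\asymp n$ so that it is at most $c/2$. Lemma 2 with $\delta\to0$ then gives $e_V\gtrsim h^{\beta d-\theta/2}\asymp n^{-\beta'}$.

*Proof of* (ii). Sample all cells with $|j|\le m$, which takes $\lesssim2^mm^{d-1}$ points. By (3.5) with $i\in S$, we have $E\|L_\delta\|_R^2\lesssim1+|j|$. So (3.2) and Lemma 2 give $e_V\lesssim m^d2^{-\beta m}$.

*Proof of* (iii). Repeat the construction for the volume in Section 4, omitting the first stage and taking $\mathcal F_1$ to be trivial. The resulting design is nonsequential, and we only need to check Lemma 8.

For $\nu<d$, the first stage was used only for (4.4) and in Step 4. Now $S$ contains two indices $i\ne l$, and (3.5) gives
$$E\|L_\kappa\|_R^2\lesssim(1+a(j))2^{-a(j)}.$$
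Together with (4.6), this yields (4.4). Step 4 does not arise, because $a(j)\le a_0$ implies $j_i,j_l\le a_0$. □

REMARK 2. In case (ii), Theorem 1 shows that the exponent of $n$ is correct. We have not determined the power of the logarithm in this case.

Finally, write $V(u)$ for the volume at level $u$. Then $1-V(u)$ is the distribution function of the values of $Y$. Estimating it on an interval leaves no room for a sequential gain.

THEOREM 3. *Let $d\ge2$ and $\nu=d$. Let $U_0$ be a compact interval of positive length, and assume that* (E) *holds for all $u\in U_0$. Then the minimal value of*
$$\Big(\int_{U_0}E\big(V(u)-\hat V(u)\big)^2\,du\Big)^{1/2}$$
*is $\Theta(n^{-\gamma-1+\theta/(2d)})$, both for sequential and for nonsequential designs of size $n$.*

PROOF. The design in Theorem 2(i) does not depend on $u$, and the constants in its analysis are uniform on $U_0$. This gives the upper bound.

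The estimates (5.1) and (5.2) also hold for sequential designs, uniformly on $U_0$. The set $G$ is now random, but it does not depend on $u$. Since $\int\varphi_\delta(Y(t)-u)\,du=1$, the integral over $U_0$ of the last term in (5.2) is at most $E|G|\le nh^d$. For a suitable $h^{-d}\asymp n$, we thus have
$$\int_{U_0}E\int_Df_u(t)\,\varphi_\delta(Y(t)-u)\,dt\,du\gtrsim1.$$
Apply Lemma 2 for each $u$ and let $\delta\to0$. The estimate (5.1) and the Cauchy–Schwarz inequality in $u$ give the lower bound. □
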